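# A Tight 53/47 Bound on Size-Based Local Search for the Maximum 3-Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the maximum 3-cover problem consists of sets of size at most 3 and an integer $w$, and the goal is to cover as many elements as possible with $w$ sets. Caragiannis and Monaco obtained a 6/5-approximation using simple local improvements. We determine how far local search can go when it exchanges a bounded number of sets and scores each set by a nonnegative, nondecreasing function of its size. Every such search has local optima that are a factor of at least $53/47\approx 1.1277$ from the optimum. This remains true for exchanges of small logarithmic size, and a factor of 9/8 survives exchanges of small linear size. The first bound is tight: the scores 7, 14 and 24 give a polynomial-time $(53/47+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.

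## 1 Introduction

The input of the maximum cover problem is a collection $\mathcal S$ of subsets of a ground set $V$ and a positive integer $w$. The task is to select at most $w$ sets so as to maximize the *benefit*, that is, the size of their union. The greedy algorithm has approximation ratio $\frac{e}{e-1}$, and Feige [7] showed that no smaller constant is achievable unless P = NP.

In maximum 3-cover, every set has at most three elements. The problem is APX-hard, because 3-set packing is [10]. The techniques of [2] give a ratio of 9/7. Caragiannis and Monaco [3] reached 6/5 by computing a packing of 3-sets and then replacing or removing one 3-set at a time. To our knowledge, this is the best published ratio. The later $(4/3+\varepsilon)$-approximation for 3-set packing [4] does not improve it directly: $3w/4$ disjoint 3-sets and $w/4$ single elements have benefit only $5w/2$.

The authors of [3] also suggest a more general search, in the style of the semi-local optimization of Duh and Fürer [5]. It changes a constant number of 3-sets and recomputes the smaller sets. They leave its analysis open.

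In this paper, we show that this search has locality gap at least 8/7 when it is guided by the benefit. We then allow it to be guided by any nonnegative, nondecreasing scores for 1-sets, 2-sets and 3-sets. We construct examples showing that no such scores give a gap below 53/47. We also prove that a bonus of 3/7 for each 3-set makes the gap tend to exactly 53/47 as the exchange size grows. The lower bounds concern local optima. They do not exclude better algorithms of other kinds, including searches from specially chosen starting solutions.

Guiding a search by a modified objective is known as non-oblivious local search [11]. It has been used for packing [1] and for coverage [8], and size-based scores were used for set cover in [12]. Lower bounds from graphs of large girth go back to Hurkens and Schrijver [9], and lower bounds against exchanges of linear size were given for set packing by Sviridenko and Ward [14]. Our upper bound examines finite computation trees, which Wang, Yu and Yu [15] also use for weighted 3-set packing. The main new ingredients are the extremal examples and a charging function that matches them.

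Section 2 contains the lower bounds. The algorithm is described in Section 3 and analyzed in Section 4.

## 2 Limitations of Local Search Algorithms

As usual, $\mathcal S$ is closed under subsets and covers $V$. A *solution* is a collection of at most $w$ disjoint nonempty sets of $\mathcal S$. We write $a_i$ for its number of $i$-sets, and OPT for the optimal benefit. A *size-based potential* is a function
$$\Phi=v_1a_1+v_2a_2+v_3a_3,\qquad 0\le v_1\le v_2\le v_3 .$$

A *$t$-swap* turns a solution into another one by removing at most $t$ sets and inserting at most $t$ sets. A *semi-local $t$-swap* obeys these limits for 3-sets only, and may change the smaller sets arbitrarily. A *local optimum* is a solution whose potential no allowed swap increases. The *locality gap* is the supremum of OPT/benefit over all instances and all their local optima.

**Theorem 1.** *Let $\Phi$ be a size-based potential, and allow all semi-local $t$-swaps.*

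*(a) For every $t$, some instance with $2^{O(t)}$ elements has a local optimum of benefit at most $\frac{47}{53}\mathrm{OPT}$.*

*(b) For an absolute constant $c>0$ and $t=\lfloor c|V|\rfloor$, there are arbitrarily large instances with a local optimum of benefit at most $\frac89\mathrm{OPT}$.*

*(c) If $\Phi$ is the benefit, then the locality gap is at least $8/7$ for every $t$.*

Both the examples and the later analysis use the following graph. Let $\mathcal A$ be a collection of disjoint 2-sets and 3-sets, and let $\mathcal O$ be a collection of disjoint sets. Their *comparison graph* is the bipartite multigraph with sides $\mathcal A$ and $\mathcal O$ that has one edge for each element covered by both. An element is *free* if no set of $\mathcal A$ contains it.

Given a *price* $\theta\in[1,2]$, put $\alpha=2-\theta$ and $\beta=\theta-1$. Give $S\in\mathcal A$ the weight $\omega(S)=\theta+1-|S|$. Give $T\in\mathcal O$ with $j$ free elements the weight $\omega(T)=j+1-\theta$. Four kinds of vertices will matter.

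| Name | Description | Weight |
|---|---|---|
| triple | 3-set of $\mathcal A$ | $-\alpha$ |
| pair | 2-set of $\mathcal A$ | $\beta$ |
| full | set of $\mathcal O$ with no free element | $-\beta$ |
| faulty | set of $\mathcal O$ with one free element | $\alpha$ |

For a set $X$ of vertices spanning $e(X)$ edges, define
$$\Gamma(X)=\omega(X)-|X|+e(X).$$
Suppose that we replace $X\cap\mathcal A$ by $X\cap\mathcal O$. Then $\Gamma(X)$ is the increase in the number of covered elements minus $\theta$ times the increase in the number of sets. If $X$ induces a tree, then $\Gamma(X)=\omega(X)-1$.

Conversely, a graph with such vertices defines an instance. The elements are the edges, together with one free element for each faulty vertex. Each vertex is the set of its elements, and we add all subsets.

An *$N$-lift* of a graph replaces each vertex by $N$ copies and each edge by a perfect matching between the copies of its endpoints.

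**Lemma 1.** *Fix a graph as above that becomes a union of disjoint paths when its triples are deleted. There is a constant $C$ such that the following holds in every lift. If $\Gamma(X)\le0$ for all connected $X$ with $|X|\le Ct$, then every semi-local $t$-swap applied to $\mathcal A$, possibly completed by 1-sets, changes $a_3$ and $a_2$ by amounts satisfying*
$$(3-\theta)\Delta_3+(2-\theta)\Delta_2\le0. \tag{1}$$

*Proof.* For each 2-set or 3-set of the new solution, choose a vertex containing it. Choose the set itself if it belongs to $\mathcal A$. The chosen vertices are distinct, since each has at most three elements. Let $X$ consist of the chosen vertices of $\mathcal O$ and the unchosen vertices of $\mathcal A$. The left side of (1) is at most $\Gamma(X)$.

The set $X$ contains at most $t$ triples, and paths lift to paths of the same length. Thus each component of $X$ has $O(t)$ vertices. The claim follows because $\Gamma$ is additive over components. □

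We now describe three graphs. For $j\in\{2,3\}$, start from a path $o_1c_1o_2\cdots c_{j-1}o_j$, called the *spine*, in which the $o_i$ are full and the $c_i$ are triples. Attach $j+2$ *outer* triples so that every $o_i$ has degree 3. In the resulting tree, each $c_i$ lacks one edge and each outer triple lacks two.

- $H_2$ consists of two copies of the tree for $j=2$. Nine faulty vertices, each adjacent to both copies, supply the missing edges.
- $H_3$ consists of the tree for $j=3$ and six faulty vertices. These link $c_1$, the five outer triples and $c_2$, in this order, into a path.
- $H_0$ has two triples $q,q'$, called *hubs*, joined by three copies of the following structure. There is a path $q,u,m,u',q'$ in which $u,u'$ are full and $m$ is a triple. A full vertex $p$ is adjacent to $m$. One pair is adjacent to $p$ and $u$, and another to $p$ and $u'$.

In these graphs, $\mathcal O$ partitions the ground set into 3-sets. The values of $(a_3,a_2,|\mathcal O|)$ are $(10,0,13)$ for $H_2$, $(7,0,9)$ for $H_3$, and $(5,6,9)$ for $H_0$.

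**Lemma 2.** *For $\theta=8/5$, every tree in a lift of $H_0$ or $H_2$ has weight at most 1. For $\theta=19/12$, the same holds for $H_0$ and $H_3$, even if a sufficiently small constant $\varepsilon>0$ is added to every vertex weight.*

*Proof.* We give each arc (directed edge) a nonnegative label with two properties.

(i) The label of an arc leaving $v$ is at least $\omega(v)$ plus the labels entering $v$ along its other edges.

(ii) The sum of $\omega(v)$ and all labels entering $v$ is at most 1.

The labels carry over to lifts. Induction from the leaves then bounds the weight of every tree by 1.

Put $\delta=\beta-\alpha$. In $H_j$, the arcs leaving faulty vertices and the arcs from outer triples to the spine have label $\alpha$. The arcs $o_i\to c_i$ and $c_i\to o_{i+1}$, and their mirror images on the spine, have label $\alpha-i\delta$.

In $H_0$, the arcs leaving pairs and the arcs $p\to m$ have label $\beta$. The arcs $m\to u$ and $u\to$ hub have label $\delta$. Here and below, $u'$ is treated like $u$. All remaining labels are 0.

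Property (i) holds with equality except on the following *blocked* arcs.

| Blocked arcs | Lower bound required by (i) |
|---|---|
| $o_i\to$ outer, $\ c_i\to$ faulty | $\alpha-j\delta$ |
| hub $\to u$ | $2\delta-\alpha$ |
| $m\to p$, $\ u\to$ pair | $-\alpha$ |

For $\theta=8/5$ and $j=2$, we have $\alpha=2\delta$, so these bounds are nonpositive. For $\theta=19/12$ and $j=3$, we have $\alpha=5\delta/2$, so they are negative. In both cases, every sum in (ii) is at most $\beta<1$.

In $H_0$ and $H_3$, non-backtracking walks that avoid the blocked arcs have bounded length. So, after adding $\varepsilon$ to the weights, we can keep the blocked labels at 0 and recompute the others one after another from (i). They change by $O(\varepsilon)$, and both properties persist. □

*Proof of Theorem 1.* (a) A fixed bipartite multigraph with $d$ edges has a lift of girth at least $g$ and size $2^{O(g)}$. Indeed, a $d$-regular bipartite graph with this girth and size exists [6]. Split it into $d$ perfect matchings and use a different one for each edge. A cycle of the lift then projects to a closed non-backtracking walk in that graph.

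Take $\theta=8/5$ and $g>Ct$. Lemmas 1 and 2 give $7\Delta_3+2\Delta_2\le0$ in such lifts of disjoint unions of copies of $H_0$ and $H_2$. Set $w=|\mathcal O|$, so that $\mathrm{OPT}=3w$. A swap from a solution with $w$ sets increases $\Phi$ by at most
$$(v_3-v_1)\Delta_3+(v_2-v_1)\Delta_2. \tag{2}$$

Suppose that $v_3-v_1\le\frac72(v_2-v_1)$. Lift two copies of $H_2$ and three copies of $H_0$, whose counts add up to $(35,18,53)$. Then $\mathcal A$ has exactly $w$ sets, so $\Delta_3+\Delta_2\le0$ as well. Expression (2) is a nonnegative combination of $7\Delta_3+2\Delta_2$ and $\Delta_3+\Delta_2$. Hence $\mathcal A$ is a local optimum, with ratio $159/141=53/47$.

Otherwise, lift $H_2$ alone and complete $\mathcal A$ to $w$ sets with 1-sets. Now $\Delta_2\ge0$, so (2) is again nonpositive. The ratio is $39/33>53/47$.

(b) Take $\theta=19/12$ and $\varepsilon$ from Lemma 2. Use $H_0\cup H_3$ if $v_3-v_1\le\frac{17}5(v_2-v_1)$, and $H_3$ completed with 1-sets otherwise. The ratios are $54/48=9/8$ and $27/23$. As in (a), it suffices to establish (1).

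First take a lift of girth at least $2/\varepsilon$, say with $n_0$ vertices, and then a uniformly random $N$-lift of it. For $k\le N/2$, the probability that some $k$ vertices span at least $(1+\varepsilon/2)k$ edges is at most
$$\binom{n_0N}{k}2^{3k}\left(\frac{2k}N\right)^{(1+\varepsilon/2)k}\le\left(16\,e\,n_0\left(\frac{2k}{N}\right)^{\varepsilon/2}\right)^k .$$
For a small constant $c'>0$, the sum over $1\le k\le c'N$ is less than 1. Choose a lift in which none of these events occurs.

Every connected $X$ with $|X|\le c'N$ is a tree or has at least $2/\varepsilon$ vertices. In both cases, $e(X)-|X|+1\le\varepsilon|X|$. Applying Lemma 2 to a spanning tree gives $\Gamma(X)\le\omega(X)+\varepsilon|X|-1\le0$, and Lemma 1 applies.

(c) Let $\theta=1$ and $k\equiv2\pmod4$. Join $k$ full vertices into a path with $k-1$ pairs. Add $(k+2)/2$ triples, each with two edges to the full vertices and one edge to a faulty vertex. This uses $(k+2)/4$ faulty vertices of degree 2. Also add $(k-2)/4$ isolated elements.

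Take an $N$-lift of large girth and let $w=|\mathcal A|=3kN/2$. The benefit of $\mathcal A$ is $(7k+2)N/2$, while $\mathrm{OPT}=(4k+1)N$.

Label the arcs leaving faulty vertices by 1 and all others by 0. Properties (i) and (ii) hold, so Lemma 1 gives $2\Delta_3+\Delta_2\le0$. By (2), $\mathcal A$ is a local optimum. The ratio tends to 8/7 as $k$ grows. □

## 3 The Algorithm

Theorem 1(c) shows that the benefit itself cannot attain 53/47. The algorithm therefore uses the potential
$$\Phi=a_1+2a_2+\tfrac{24}7a_3 .$$
It has a constant parameter $t$.

**A.** Begin with any solution, for example the empty one.

**B.** As long as some $t$-swap increases $\Phi$, perform such a swap.

**C.** Output the current solution.

The quantity $7\Phi$ is an integer between 0 and $8|V|$, and there are $|V|^{O(t)}$ swaps to examine in each iteration. The running time is thus polynomial.

## 4 Analysis of the Algorithm

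**Theorem 2.** *For this potential, the locality gap of $t$-swaps is at most $53/47+O(1/\log t)$. In particular, maximum 3-cover has a polynomial-time $(53/47+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.*

Every $t$-swap is semi-local. Theorems 1 and 2 therefore show that 53/47 is the best limiting locality gap of a size-based potential, for both kinds of swaps.

In Section 4.1, we dispose of some simple cases and extract a price from the local optimum. In Section 4.2, we define a flow on the comparison graph. Section 4.3 bounds the flow leaving a single vertex. Sections 4.4 and 4.5 finish the proof for high and low prices, respectively.

### 4.1 Simple Cases and the Price of a Set

Let $t$ be large and put $r=\lfloor t^{1/6}\rfloor$. Fix a local optimum and let $\mathcal A$ consist of its 2-sets and 3-sets. Let $\mathcal O$ be an optimal solution, with $b_i$ sets of size $i$. Put $L=\mathrm{OPT}-\mathit{benefit}$.

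We may assume that $L>0$. The local optimum then has exactly $w$ sets, since otherwise a 1-set could be added. In particular, $\mathrm{OPT}\ge w$.

If $w\le t$, a single swap reaches $\mathcal O$, so $L\le\frac37(a_3-b_3)$. We also have $\mathit{benefit}\ge w+2a_3$ and $\mathrm{OPT}\le w+2b_3+b_2$. Hence $L\le b_2-\frac{14}3L$, which gives
$$L\le\tfrac3{17}b_2\le\tfrac3{34}\mathrm{OPT}<\tfrac6{53}\mathrm{OPT}.$$
If $w>t$ and $L<8r^2$, the theorem is immediate. From now on, $w>r^6$ and $L\ge8r^2$.

A *move* removes at most $r$ sets from $\mathcal A$ and inserts at most $r$ sets of size 2 or 3, preserving disjointness. It ignores the 1-sets and the limit $w$. Its *type* is $(D,G)$, where $D$ is the increase in the number of sets and $G$ is the increase in the number of covered elements. Its *support* is the union of the removed and inserted sets.

**Lemma 3.** *There are a price $\theta\in[13/10,2]$ and a set $Z$ of $O(r^5)$ elements such that $G\le\theta D$ for every move whose support avoids $Z$. If $a_1\ge r$, then $\theta=13/10$.*

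*Proof.* Consider one move, or a combination of at most $2r$ moves with disjoint supports and total $D=0$. We complete the result to exactly $w$ sets.

If $D\le a_1$, use $a_1-D$ single elements, keeping old 1-sets where possible. Enough elements are available because $L\ge8r^2$. If $D>a_1$, discard the 1-sets and $D-a_1$ of the 2-sets. This is possible because $a_2\ge L-2a_1\ge2r$.

In both cases only $O(r^2)$ sets change, so this is a $t$-swap. A solution with $w$ sets has potential $w+(a_2+a_3)+\frac{10}7a_3$, and $a_3$ increases by $G-2D$. Local optimality gives
$$\min\{D,a_1\}+\tfrac{10}7(G-2D)\le0. \tag{3}$$
Thus $G\le\frac{13}{10}D$ if $D\le a_1$, and $G\le2D$ if $D>0$. When $a_1\ge r$, this proves the lemma with $Z=\emptyset$.

Otherwise, call a type *frequent* if it has $7r^2$ moves with disjoint supports. For each of the $O(r^2)$ other types, take a maximal family of its moves with disjoint supports, and put these supports into $Z$. Then $|Z|=O(r^5)$, and every nonempty move avoiding $Z$ has a frequent type.

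Let $\theta$ be the maximum of $13/10$ and the ratios $G/D$ of frequent types with $D>0$. It remains to check frequent types $(D,G)$ with $D<0$, when $\theta=G'/D'$ for a frequent type with $D'>0$.

A support has at most $6r$ elements. We can therefore choose $|D|$ moves of type $(D',G')$ and $D'$ moves of type $(D,G)$, all with disjoint supports. By (3), $|D|G'+D'G\le0$, that is, $G\le\theta D$. □

Consider the comparison graph of $\mathcal A$ and $\mathcal O$ with this price. Call a vertex *exceptional* if it meets $Z$, and *ordinary* otherwise. There are $O(r^5)$ exceptional vertices. We claim that
$$\Gamma(X)\le0\quad\text{for every set $X$ of at most $r$ ordinary vertices.} \tag{4}$$
Indeed, remove $X\cap\mathcal A$ and insert the parts of the sets of $X\cap\mathcal O$ that are then uncovered. Omit the parts with at most one element. This is a move avoiding $Z$ with $G-\theta D\ge\Gamma(X)$.

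For $\theta=2$, we use a known result.

**Theorem 3 (Hurkens and Schrijver [9]).** *If a packing of 3-sets cannot be enlarged by an exchange that inserts at most $\tau$ sets, then its size is at least $2/3-O(2^{-\tau/2})$ times the maximum.*

Apply it with $\tau=\lfloor r/3\rfloor$ to the 3-sets of $\mathcal A$ together with the ordinary 3-sets of $\mathcal O$ that have only ordinary neighbors. When $\theta=2$, Lemma 3 excludes any enlargement, so $a_3\ge\frac23b_3-O(w/r)$. Since $a_1<r$ and $b_3\le w$,
$$\mathit{benefit}=2w+a_3-a_1\ge\tfrac89(2w+b_3)-O(w/r)\ge\tfrac89\mathrm{OPT}-O(w/r).$$
This suffices, so we assume $\theta<2$. By (4), an ordinary set of $\mathcal O$ then has at most one free element. Every ordinary vertex is thus of one of the four kinds in Section 2.

### 4.2 Messages and Flows

Multiply all weights by $36/\max\{\alpha,\beta\}$, and put
$$\ell=36\,\frac{\min\{\alpha,\beta\}}{\max\{\alpha,\beta\}},\qquad \eta=36-\ell,\qquad \mu=\tfrac12\min\{\ell,\eta\}.$$
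Let $(P,Q)=(\mathcal A,\mathcal O)$ if $\theta\ge3/2$, and $(P,Q)=(\mathcal O,\mathcal A)$ otherwise. The ordinary vertices of $P$ now have weight $36$ or $-\ell$. Those of $Q$ have weight $\ell$ or $-36$.

Give an ordinary vertex two *slots* if its weight is positive, and three otherwise. Each of its edges occupies a slot, and the remaining slots are *open*. A set $S\in\mathcal A$ has $|S|$ slots, and a set $T\in\mathcal O$ has $3-|T|$ open slots.

We pass messages for $R=\lfloor\log_2(r/3)\rfloor$ rounds. The *input* $m_i$ of a slot is the previous round's output at the other end of its edge. It is 0 in the first round and in open slots. Exceptional vertices always output 0. An ordinary vertex $v$ computes
$$W=\omega(v)+\sum_i m_i$$
and outputs $o_i=(W-m_i)^+$ in slot $i$, where $y^+=\max\{y,0\}$. By induction, each message is nondecreasing from round to round.

**Lemma 4.** *We always have $W\le36+\ell$. Consequently, all messages lie in $[0,36+\ell]$.*

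*Proof.* We use the unscaled weights, for which the claim is $W\le1$. Unrolling the recursion expresses $W$ as the weight of a tree with at most $r$ nodes. Its nodes are copies of ordinary vertices, and the edges at any node are copies of distinct edges.

Let $n_v$ be the number of copies of $v$, and let $X_j=\{v:n_v\ge j\}$. An edge $uv$ has at most $\min\{n_u,n_v\}$ copies. The standard decomposition into level sets (see [13]) and (4) give
$$W-1\le\sum_vn_v(\omega(v)-1)+\sum_{uv}\min\{n_u,n_v\}=\sum_{j\ge1}\Gamma(X_j)\le0.\qquad\square$$

We next define the charging function. Choose a function $\psi$ and a number $s$ as follows.

- If $\ell\ge24$, let $\lambda=\ell/(\ell+72)$, $\psi(m)=\lambda m$ and $s=\lambda\eta/3$.
- If $\ell<24$, let $\psi(m)=\frac14\min\{m,12\}$ and $s=1$.

In both cases, $\psi$ is concave and nondecreasing with slope at most $1/2$, and
$$\psi(0)=0,\qquad\psi(\eta)=3s,\qquad 4s\le\eta,\qquad 0\le s\le1 .$$
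In the first case, $s\le1$ is equivalent to $(\ell-9)(\ell-24)\ge0$.

Write $\langle y\rangle_\rho$ for the point of $[-\rho,\rho]$ nearest to $y$. For $x,z\in[0,36+\ell]$, define
$$E(x,z)=\langle\psi(x)-\psi(z)+s\rangle_{(\ell-x-z)^+},$$
$$f(x)=\begin{cases}0&x<36,\\ \eta-4s&36\le x<36+\ell,\\ \eta-2s+\mu&x=36+\ell,\end{cases}\qquad
g(x,z)=\begin{cases}0&z<36,\\ \eta-2s+\frac12\min\{x,\eta\}&z\ge36,\end{cases}$$
$$F(x,z)=x-z-E(x,z)+f(x)-g(x,z).$$
The functions $f$ and $g$ are nonnegative and nondecreasing, and they vanish if $\ell=36$. From $|E|\le(\ell-x-z)^+$, $f\le\eta+\mu$ and $g\le\eta+x/2$, we obtain
$$-72\le F\le72+\mu. \tag{5}$$

The *flow* leaving a slot with input $m$ and output $o$ is $F(o,m)$ on side $Q$ and $-F(m,o)$ on side $P$. Let $\mathrm{out}(v)$ be the total flow leaving $v$ along its edges, so open slots are not counted. We use the same definition for exceptional vertices.

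**Lemma 5.** *In some round, $\sum_v\mathrm{out}(v)\le O(w/R)$.*

*Proof.* For a fixed edge, let $x_i$ and $z_i$ be the outputs of its endpoints in $Q$ and $P$ in round $i$, with $x_0=z_0=0$. The edge contributes $F(x_i,z_{i-1})-F(x_{i-1},z_i)$.

The function $F$ is a Lipschitz function plus a difference of bounded nondecreasing functions, all with absolute constants. Its total variation along any coordinatewise nondecreasing sequence is therefore $O(1)$. Comparing both terms with $F(x_{i-1},z_{i-1})$ shows that the edge contributes $O(1)$ over all rounds together. There are at most $3w$ edges. □

Fix such a round. In Sections 4.4 and 4.5, we find numbers $K,\Lambda\in[0,140]$, with $\Lambda\le53$ when $\theta=13/10$, such that all ordinary vertices satisfy
$$\mathrm{out}(S)-K\deg(S)\ge4(\Lambda-53|S|)\qquad(S\in\mathcal A), \tag{6}$$
$$\mathrm{out}(T)+K\deg(T)\ge4(47|T|-\Lambda)\qquad(T\in\mathcal O). \tag{7}$$

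These inequalities imply Theorem 2. By (5), each exceptional vertex violates them by $O(1)$ at most. When we sum over all vertices, the degrees cancel. Since $|\mathcal A|=w-a_1$ and $|\mathcal O|\le w$, we get
$$53\cdot\mathit{benefit}\ge47\,\mathrm{OPT}+(53-\Lambda)a_1-O(w/R+r^5).$$
By Lemma 3, either $\Lambda\le53$ or $a_1<r$. As $\mathrm{OPT}\ge w>r^6$, the total error is $O(\mathrm{OPT}/\log t)$.

### 4.3 The Flow Leaving a Vertex

**Lemma 6.** *The total flow leaving all slots of an ordinary vertex, including the open ones, is at least the following amount.*

| Side | Weight | Flow at least |
|---|---|---|
| $Q$ | $\ell$ | $2\ell$ |
| $P$ | $36$ | $140-2\ell$ |
| $P$ | $-\ell$ | $-\ell$ |
| $Q$ | $-36$ | $\ell-72$ |

*Proof.* Number the inputs in nonincreasing order. Write $E_i,f_i,g_i$ for the values of $E,f,g$ in slot $i$. At a vertex of positive weight, all outputs are at least $\ell$, so $E_i=0$.

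For a positive vertex of $Q$, the terms $x-z$ sum to $2\ell$. By Lemma 4, $m_1+m_2\le36$. Thus $g$ contributes only if $(m_1,m_2)=(36,0)$. In that case, $g_1=g(\ell,36)$ is cancelled by $f_2=f(36+\ell)$.

For a positive vertex of $P$, we have $m_1+m_2\le\ell$, so $f_1=f_2=0$. Both outputs are at least 36. The flow is therefore at least $72+2(\eta-2s)\ge140-2\ell$.

Now consider a vertex of weight $-\pi$, where $\pi=\ell$ on side $P$ and $\pi=36$ on side $Q$. Let $I$ be the negative of its total flow. We must prove that $I\le2\pi-\ell$.

**Case 1: $m_1=\pi+u$ with $u\ge0$.** Here $E_1=0$, $o_2=u+m_3$ and $o_3=u+m_2$. Hence
$$\sum_i(m_i-o_i)=\pi-u-o_1.$$
Slots 2 and 3 have the same truncation radius $\rho$. We use two facts: $\langle y\rangle_\rho+\langle y'\rangle_\rho$ lies between 0 and $y+y'$, and $\psi(m+u)-\psi(m)\le\psi(u)$.

On side $P$, these facts give
$$I\le\ell-h(u)+\sum_i(f_i-g_i),\qquad\text{where } h(u)=u-(2\psi(u)-2s)^+ .$$
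The function $h$ is nondecreasing, with $h(0)=0$ and $h(\eta)=\eta-4s$.

- If $m_1<36$, all $f_i$ vanish, so $I\le\ell$.
- If $36\le m_1<36+\ell$, then $u\ge\eta$, so $f_1\le h(u)$. Also $f_2\le g_3$ and $f_3\le g_2$, because $o_3\ge m_2$ and $o_2\ge m_3$. Again $I\le\ell$.
- If $m_1=36+\ell$, then $u=36$ and all $E_i$ vanish. Lemma 4 gives $m_2+m_3\le\ell$, so $f_2=f_3=0$. Hence $I\le\ell-36+\eta+\mu=\mu\le\ell$.

On side $Q$, we need $I\le36+\eta$.

- If $m_2<36$, then $g_2=g_3=0$, $g_1\le\eta-2s+o_1$ and $E_2+E_3\le2s+u$. Adding these bounds to $36-u-o_1$ gives the claim.
- If $m_2\ge36$, all $E_i$ vanish. We have $o_1\ge m_3$, so $o_2\le u+o_1$ and $g_1+g_2\le2\eta-4s+o_1+u$. Moreover, $f_3\ge\eta-4s$. Finally $g_3=0$, because $m_3\ge36$ would force $\ell=36$ by Lemma 4. The claim follows.

**Case 2: $m_1<\pi$.** Each output is at most each of the other two inputs, so all $f_i$ and $g_i$ vanish. Let $\kappa=1$ on side $P$ and $\kappa=-1$ on side $Q$, and put
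$$\sigma_i=m_i+o_i=\max\{m_i,W\},\qquad\rho_i=(\ell-\sigma_i)^+,$$
$$y_i=\psi(m_i)-\psi(o_i)+\kappa s,\qquad e_i=\langle y_i\rangle_{\rho_i},$$
$$Y=\sum_i(m_i-o_i)-\pi=2W+\pi-\sum_i\sigma_i,\qquad U=Y-\pi+\ell .$$
Then $I=\pi+Y-\sum_ie_i$, and our goal is $\sum_ie_i\ge U$.

Below, $\{i,j,k\}=\{1,2,3\}$. From $o_i\ge m_j+m_k-\pi$ and $\sigma_j,\sigma_k\ge W$, we get
$$Y\le m_i\le\sigma_i\le\pi-Y. \tag{8}$$
It follows that
$$Y\le\frac\pi2,\qquad U\le\rho_i,\qquad\sum_im_i=W+\pi\le2\pi-Y,\qquad\sum_io_i=W-Y\le\pi-2Y. \tag{9}$$

If $W\ge\ell$, then all $\rho_i$ and $e_i$ vanish and $U\le0$, as required. So assume $W<\ell$. Call slot $i$ *capped* if $y_i>\rho_i$. A capped slot has $e_i=\rho_i$, and any other slot has $e_i\ge y_i$.

*At least two slots $i,j$ are capped.* Since $\rho_k\le\ell-W$,
$$e_1+e_2+e_3\ge\rho_i+\rho_j-\rho_k\ge\ell+W-\sigma_i-\sigma_j\ge U .$$

*Only slot $i$ is capped.* Then $e_1+e_2+e_3\ge\rho_i+B+2\kappa s$, where
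$$B=\big(\psi(m_j)-\psi(o_k)\big)+\big(\psi(m_k)-\psi(o_j)\big).$$
Both terms of $B$ are nonnegative, and $\rho_i\ge\max\{U,0\}$. We are therefore done unless the vertex lies in $Q$ and $U>-2s$. In that event, $Y>\eta-2s\ge\eta/2$, and it suffices to show $B\ge2s$.

By (8), $o_k\le m_j-Y$ and $o_j\le m_k-Y$. If $\ell\ge24$, this gives $B\ge2\lambda Y\ge\lambda\eta=3s$.

If $\ell<24$, then $Y>10$. When $m_j$ or $m_k$ is at most 12, we have $B\ge Y/4>2$. Otherwise, (9) gives $4B\ge24-(36-2Y)>8$.

*No slot is capped, and $\ell\ge24$.* Now $\sum_ie_i\ge\lambda(\pi+Y+\kappa\eta)$. Since $Y\le\pi/2$ and $\lambda<1$, it suffices that
$$\lambda\left(\tfrac32\pi+\kappa\eta\right)\ge\ell-\tfrac12\pi .$$
On side $P$, this is an equality. On side $Q$, it reads $\ell(\ell+18)\ge(\ell-18)(\ell+72)$, which holds because $\ell\le36$.

*No slot is capped, and $\ell<24$.* Now
$$4\sum_ie_i\ge12\kappa+\Big[\pi+Y-\sum_i(m_i-12)^+\Big].$$
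By (8) and (9), any one, two or three inputs sum to at most $\pi-Y$, $2\pi-2Y$ or $2\pi-Y$, respectively. According to the number of inputs above 12, the bracket is at least one of
$$\pi+Y,\qquad2Y+12,\qquad3Y+24-\pi,\qquad2Y+36-\pi .$$
As $Y\le\pi/2$, it is at least
$$4Y+\min\{-\pi/2,\ 12-\pi,\ 24-3\pi/2,\ 36-2\pi\}.$$
On side $P$, the minimum is at least $-12$, so $\sum_ie_i\ge Y=U$. On side $Q$, it equals $-36$, so $\sum_ie_i\ge Y-12\ge Y-\eta=U$. □

### 4.4 The Case of a High Price

**Lemma 7.** *If $3/2\le\theta<2$, then (6) and (7) hold with $K=72+\ell$ and $\Lambda=105-\ell$.*

*Proof.* Here $P=\mathcal A$. First consider vertices without open slots. By Lemma 6, the left side of (6) is at least $-4-4\ell$ for a pair and at least $-216-4\ell$ for a triple. The left side of (7) is at least $144+4\ell$ for both faulty and full vertices. These are exactly the required values.

By (5), an open slot of $S\in\mathcal A$ carries flow at most $72\le K$. Omitting it cannot decrease the left side of (6).

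Omitting an open slot of $T\in\mathcal O$ decreases the left side of (7) by at most $72+\mu+K\le180$. It also corresponds to one element fewer in $T$, which decreases the right side by 188. □

### 4.5 The Case of a Low Price

**Lemma 8.** *If $13/10\le\theta<3/2$, then (6) and (7) hold with $K=140-\ell$ and $\Lambda=36+\ell$. Moreover, $\Lambda<53$ when $\theta=13/10$.*

*Proof.* Here $P=\mathcal O$ and $108/7\le\ell<36$. At $\theta=13/10$, we have $\ell=108/7$ and $\Lambda=360/7<53$.

Without open slots, Lemma 6 bounds the left side of (6) from below by $4\ell-280$ for a pair and by $4\ell-492$ for a triple. It bounds the left side of (7) from below by $420-4\ell$. These are the required values.

An open slot of $S\in\mathcal A$ carries flow at most $72+\mu\le K$, so (6) holds in general. It remains to prove (7) for $|T|\le2$.

If $|T|=1$, the right side is $4(11-\ell)<0$. By (5), an edge contributes at least $K-72-\mu\ge0$ to the left side.

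If $|T|=2$, the right side is $232-4\ell$. Suppose first that $T$ is faulty. Its only edge has output 36 and some input $m\le\ell$. Therefore
$$\mathrm{out}(T)=36-m+\eta-2s+\tfrac12\min\{m,\eta\}\ge70-2\ell+\mu .$$
The left side of (7) is at least $210-3\ell+\mu$. This is enough, because $\ell+\mu=\min\{3\ell/2,\ 18+\ell/2\}>22$.

Finally, suppose that $T$ is full. Its two edges have inputs $m_1,m_2$ and outputs $(m_2-\ell)^+,(m_1-\ell)^+$. Hence
$$-\mathrm{out}(T)\le\sum_{i=1}^2\big(\min\{m_i,\ell\}+(\ell-m_i)^++f(m_i)\big)=2\ell+f(m_1)+f(m_2).$$
If one input equals $36+\ell$, Lemma 4 bounds the other by $\ell$, and $f(m_1)+f(m_2)\le\eta+\mu\le2\eta$. Otherwise, each $f(m_i)$ is at most $\eta$. In both cases, $\mathrm{out}(T)\ge-72$. The left side of (7) is thus at least $208-2\ell$, which is at least $232-4\ell$ because $\ell\ge12$. □

This establishes (6) and (7) for all remaining prices, and Theorem 2 follows.

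## References

1. P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic Journal of Computing*, 7(3), pp. 178-184, 2000.
2. I. Caragiannis. Wavelength management in WDM rings to maximize the number of connections. In *Proceedings of STACS '07*, LNCS 4393, Springer, pp. 61-72, 2007.
3. I. Caragiannis and G. Monaco. A 6/5-approximation algorithm for the maximum 3-cover problem. In *Proceedings of MFCS '08*, LNCS 5162, Springer, 2008.
4. M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *Proceedings of FOCS '13*, pp. 509-518, 2013.
5. R. Duh and M. Fürer. Approximation of $k$-set cover by semi-local optimization. In *Proceedings of STOC '97*, pp. 256-264, 1997.
6. P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, pp. 251-257, 1963.
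7. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), pp. 634-652, 1998.
8. Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. In *Proceedings of STACS '12*, pp. 601-612, 2012.
9. C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics*, 2(1), pp. 68-72, 1989.
10. V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters*, 37, pp. 27-35, 1991.
11. S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM Journal on Computing*, 28(1), pp. 164-191, 1998.
12. A. Levin and U. Yovel. Uniform unweighted set cover: the power of non-oblivious local search. arXiv:0906.1557, 2009.
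13. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, pp. 235-257, 1983.
14. M. Sviridenko and J. Ward. Large neighborhood local search for the maximum set packing problem. arXiv:1302.4347, 2013.
15. C. Wang, D. Yu, and W. Yu. A $(3/2+\varepsilon)$-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.
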